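\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lcl}{L_{\mathrm{cl}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\negl}{d^{-\omega(1)}}

\title{Benign Overfitting in ReLU Neural Networks\\ with Superpolynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published proofs of benign overfitting for margin-maximizing neural networks take the input dimension $d$ to be at least of the order of the sample size $m$, and experiments suggest that overfitting becomes tempered as $m$ grows past $d$. We prove that it is also benign at the opposite extreme. Consider 2-layer ReLU networks, uniform inputs on the sphere, and labels flipped with any fixed probability $p\in(0,\frac12)$. For every $\delta>0$ there is a constant $A$ such that the max-margin network has expected clean test error at most $\delta$ whenever $d\ge A$ and $d^A\le m\le e^{d^2}$. This covers constant targets, halfspaces and multi-index targets. For networks without bias terms and a constant target, no upper limit on $m$ is needed, although these same networks overfit catastrophically when $d\gg m^3$. The proof finds the minimal norm asymptotically, and then obtains a validation set by slightly displacing the training inputs.
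\end{abstract}

\section{Introduction}

A learning rule overfits \emph{benignly} if it fits noisy labels perfectly and still approaches the best possible test error \cite{BLLT}. The overfitting is \emph{tempered} if the error stays suboptimal but beats random guessing, and \emph{catastrophic} otherwise \cite{Mallinar}. For neural network classifiers the natural rule to examine is margin maximization, since gradient methods are biased towards it.

Kornowski, Yehudai and Shamir \cite{KYS} examined this rule for 2-layer ReLU networks with a constant target and label noise $p$. They proved that the overfitting is tempered for $d=1$, and benign for $d=\tilde\Omega(m^2)$ and small $p$. In the second regime a test point is almost orthogonal to the whole sample, so the prediction is made by the bias terms. In their experiments the error grows with $m/d$. They left open the behavior at smaller dimensions, the case of non-constant targets, and whether a network without biases can overfit benignly at all.

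One might conclude that benign overfitting needs a dimension comparable to the sample size, and that it needs biases. We show that it needs neither.

\paragraph{Our contributions:}
\begin{itemize}
\item \textbf{Benign overfitting with many samples (Theorem~\ref{thm:main}).} The clean error of the max-margin network tends to zero whenever $d\to\infty$, $\log m/\log d\to\infty$ and $m\le e^{d^2}$. The dimension may thus be as small as $\sqrt{\log m}$. No sample size in this range is excluded, and every noise level $p\in(0,\frac12)$ is allowed.
\item \textbf{The price of fitting the noise (Theorem~\ref{thm:norm}).} In the same range we find the minimal norm up to a factor $1+o(1)$.
\item \textbf{From catastrophic to benign without biases (Theorems~\ref{thm:main} and~\ref{thm:cat}).} Without biases, $d$ may grow arbitrarily slowly with $m$. In contrast, for $d\gg m$ the error of the bias-less max-margin network exceeds $\frac14$, and for $d\gg m^3$ it exceeds $\frac12$.
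\end{itemize}

\subsection{Related work}

The closest work is \cite{KYS}, whose model we adopt. Benign overfitting was derived from the KKT conditions for leaky ReLU networks in \cite{Frei}, and was proved for such networks under the hinge loss with $d=\Omega(m)$ in \cite{Karhadkar}. In these regimes the sample is linearly separable. Tempered overfitting was established for univariate regression in \cite{Joshi}, and for minimal and random threshold networks in \cite{Harel}. In fixed dimension, networks can be made to overfit benignly by designing the activation \cite{Haas} or the initialization \cite{Park}. The consistency of minimum-norm shallow networks was raised as a problem in \cite{YZ}.

Simplicial interpolation becomes nearly optimal as the dimension grows \cite{BHM}, and kernel interpolation is well understood at polynomial sample sizes \cite{LRZ,GMMM}. Those predictors have closed forms, whereas ours solves an $\ell_1$ problem over all neurons. For Gaussian features, $\ell_1$ interpolation was analyzed in \cite{Koehler,WDY} by matching a sharp norm bound with a sharp uniform convergence bound. We borrow this plan, but cannot use its main tool, Gaussian comparison. Indeed, benign $\ell_1$ interpolation can fail for non-Gaussian features \cite{BS}. The weight needed to memorize well-dispersed data was found up to logarithmic factors in \cite{BELM}. Our argument needs the leading constant.

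\section{Preliminaries}

\paragraph{Notation.} Integrals and norms $\|\cdot\|_r$ on $\Sp^{d-1}$ refer to the uniform probability measure. For a unit vector $w$, the density of $w\cdot x$ is $\rho$, and $\rho\le\rho(0)\asymp\sqrt d$. We write $\clip_c$ for truncation to $[-c,c]$ and $I(\cdot\,;\cdot)$ for mutual information. Constants, including those hidden in $\lesssim$, may depend on $p$.

\paragraph{Setting.} The sample $S=(x_i,y_i)_{i=1}^m$ is i.i.d. Each $x_i$ is uniform on $\Sp^{d-1}$, and $y_i$ equals $f^*(x_i)\in\{\pm1\}$, flipped independently with probability $p\in(0,\frac12)$. Put
\[
f_0=(1-2p)f^*,\qquad \xi_i=y_i-f_0(x_i),\qquad \nu=4p(1-p)=\E\xi_i^2=\E|\xi_i|.
\]
With $\sigma(t)=\max\{t,0\}$, a network and its clean test error are
\[
N_{\bt}(x)=\sum_{j=1}^n v_j\sigma(w_j\cdot x+b_j),\qquad \Lcl(N_{\bt})=\Pr_x[f^*(x)N_{\bt}(x)\le0].
\]
In the \emph{bias-less} architecture all $b_j$ are zero. The \emph{cost} of a network is $R(\bt)=\sum_j|v_j|\,\|(w_j,b_j)\|$.

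Let $\alpha(f^*)$ be the infimum of $\|f^*-f_1\|_2$ over networks $f_1$ of the given architecture and of any width that are bounded by $2$ on the sphere, have cost at most $m^{1/3}$, and have Lipschitz constant at most $\sqrt d\,(\log_dm)^{1/4}$. For $f^*\equiv1$ and large $\log_dm$ we have $\alpha(f^*)=0$ in both architectures, because $\int\sigma(w\cdot x)dw$ is a constant of order $d^{-1/2}$. With biases, $\alpha(f^*)\to0$ as $d,\log_dm\to\infty$ for any fixed function of finitely many coordinates of $\sqrt d\,x$, such as a halfspace. To see this, approximate it by a bounded trigonometric polynomial.

\paragraph{Implicit bias.} The max-margin problem is
\begin{equation}\label{eq:mm}
\min\|\bt\|^2\quad\text{s.t.}\quad y_iN_{\bt}(x_i)\ge1\ \ \forall i\in[m].
\end{equation}
Once its loss is small enough, gradient flow on the logistic or exponential loss converges in direction to a KKT point of (\ref{eq:mm}) \cite{LL,JT}. For infinitely wide networks, under convergence assumptions, the limit is a global optimum \cite{CB}. We study global optima and near-optima. Since $\|\bt\|^2\ge2R(\bt)$, with equality after rescaling the neurons, the value of (\ref{eq:mm}) is $2R^*$, where $R^*$ is the minimal feasible cost. We assume $n>m$. By Carath\'eodory's theorem, $R^*$ is then unchanged if we allow signed measures over neurons.

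\section{Benign overfitting with many samples}

\begin{theorem}\label{thm:main}
For every $p\in(0,\frac12)$ and $\delta>0$ there is $A$ with the following property. Let $d\ge A$, $m\ge d^A$ and $\alpha(f^*)\le1/A$. If the network has biases, assume also that $m\le e^{d^2}$. Let $\bt=\bt(S)$ be any measurable choice of a feasible point of (\ref{eq:mm}) whose objective is within a factor $1+1/A$ of the optimum. Then
\[
\E\,\Lcl(N_{\bt})\le\delta\qquad\text{and}\qquad \E\,\big\|\clip_2N_{\bt}-(1-2p)f^*\big\|_2^2\le\delta .
\]
\end{theorem}

The network has margin $1$ at every training point, including the mislabeled ones, and yet at most other points it is close to $\E[y\mid x]$. For bias-less networks the theorem also bounds $\limsup_{m\to\infty}\E\Lcl$ in every fixed dimension $d\ge A$.

To state the norm asymptotics, let $D_j=\binom{j+d-1}{j}$, and let $\ell$ be the largest integer with $D_\ell\le m$. This is roughly the degree at which polynomials begin to interpolate the sample. Define
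\begin{equation}\label{eq:scales}
k=\sqrt{\ell(\ell+d)},\quad q=\min\{\ell,d\},\quad \Lambda=\frac d2\log q,\quad s^2=\frac{\rho(0)}{3\pi k^3},\quad B=\sqrt{\frac{\nu m}{2\Lambda s^2}} .
\end{equation}

\begin{theorem}\label{thm:norm}
Suppose that $d\to\infty$, $\log_dm\to\infty$ and $\alpha(f^*)\to0$, and that $m\le e^{d^2}$ if the network has biases. Then $\E R^*=(1+o(1))B$.
\end{theorem}

We now give the intuition for the proofs, which appear in Appendices~\ref{app:harm}--\ref{app:main}.

Frequencies below $k$ span too few dimensions to fit noise. The rest of a neuron has norm at most about $s$, and there are about $me^{\Lambda}$ distinguishable neurons. An interpolator needs nearly $m$ of them, and the best $m$ have correlation about $s\sqrt{2\Lambda\nu m}$ with $\xi$. The total correlation must be $\nu m$, so the cost is at least about $B$. For the upper bound we start from a kernel interpolant and concentrate its weights on the best neurons. Because the two bounds match, a near-optimal network draws almost all of its weight from a short list of neurons, and these point in many directions.

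The list depends on the sample, so this does not yet imply generalization. The main idea is to move a random quarter of the inputs by distance $O(1/k)$. Each displacement is nearly orthogonal to most of the relevant neurons, so the list can be recovered from the displaced sample. That sample does not reveal which points were moved, and the moved points therefore serve as a validation set. This remains true if the displacement uses $\gamma m$ bits of information about $S$, at the price of an error $O(\gamma)$.

Finally, suppose that the network oscillates at frequency $k$ or above. With $\gamma m$ bits we can describe a test function whose correlation with the oscillation is of order $\sqrt\gamma$, and the heat flow converts it into a short displacement that changes the output by that much. Since $\sqrt\gamma\gg\gamma$, this is impossible. Hence the network is close to a smooth function, and optimality identifies that function as $f_0$.

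\subsection{Catastrophic overfitting without biases in high dimensions}

Bias-less networks of width two overfit catastrophically, and so do certain KKT points on orthogonal data \cite{KYS}. In high dimensions the same is true of the global optimum of an arbitrarily wide network.

\begin{theorem}\label{thm:cat}
Let $f^*\equiv1$, let $\bt$ be a global optimum of (\ref{eq:mm}) for the bias-less architecture, and let $m\to\infty$. If $d/m\to\infty$, then $\liminf\E\Lcl(N_{\bt})\ge\frac14+\frac{\arcsin\sqrt p}{2\pi}$. If $d/m^3\to\infty$, then $\E\Lcl(N_{\bt})\to\frac12+\frac{\arcsin\sqrt p}{2\pi}$.
\end{theorem}

The first bound counts only strictly negative outputs. The extra $\frac14$ in the second comes from outputs equal to zero, which count as errors here and in \cite{KYS}. The proof, in Appendix~\ref{app:cat}, shows that the network collapses to essentially one neuron per class, as happens for exactly orthogonal inputs \cite{BPF}. Without biases, then, it is a larger sample that makes the overfitting benign.

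\section{Discussion}

The overfitting profile of max-margin ReLU networks is not determined by $m/d$. Once $m$ exceeds a large power of $d$, a large dimension alone makes the error small, throughout the range of Theorem~\ref{thm:main}.

Our results have several limitations. They concern near-global optima, and say nothing about other KKT points. We do not estimate $A$, so they make no prediction at the dimensions used in experiments. For $m=d^\beta$ with $\beta$ fixed, our bound vanishes only as $\beta\to\infty$. With biases and $m$ far beyond $e^{d^2}$, the choice of bias adds to the entropy $\Lambda$, and our construction does not exploit this. Finally, the matching constants use the symmetry of the sphere, and other input distributions remain open.

\appendix

\section{Conventions and harmonic analysis}\label{app:harm}

If Theorem~\ref{thm:main} failed, it would fail along a sequence of instances that satisfies the hypotheses of Theorem~\ref{thm:norm} and has $R(\bt)\le(1+o(1))R^*$. In Appendices~\ref{app:harm}--\ref{app:main} we fix such a sequence, and all statements hold far enough along it. We write $\negl$ for a quantity smaller than every power of $1/d$, and $\eta>0$ is a small fixed constant.

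Put $k_j=\sqrt{j(j+d)}$ and $\kappa=k/\sqrt d\in[\sqrt\ell,2\ell]$, so that $s^2\asymp1/(\kappa k^2)$. Since $D_j/D_{j-1}=1+(d-1)/j$, we have $D_\ell\le m\le dD_\ell$ and $\ell+1\ge\log_dm$. Thus $q\to\infty$. Elementary bounds on binomial coefficients give $\log m\le\ell+d=m^{o(1)}$, so $k$ and $1/s$ are $m^{o(1)}$ and $B=m^{1/2+o(1)}$. They also give
\begin{equation}\label{eq:count}
(d-1)\log\kappa=\log m+\Lambda+O(d),\qquad D_j/D_{\lfloor(1+\eta)j\rfloor}=\negl\ \text{ uniformly in }j\ge\ell/2 .
\end{equation}
For the first identity, note that $\log m=O(d)$ if $\ell\le d$, and $\log m=(d-1)\log(\ell/d)+O(d)$ otherwise. For the second, treat $j\le\sqrt d$ and $j>\sqrt d$ separately. If $m\le e^{d^2}$, then $\log k=O(d)$.

Let $h_j$ be the dimension of the spherical harmonics of degree $j$, and let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$, so that $\int P_j^2\rho=1/h_j$. We have $jh_j\ge D_j/2$ and $h_{j+1}/h_j\le1+d/j$. The polynomials of degree at most $j$ on the sphere have dimension at most $2D_j$.

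\begin{lemma}\label{lem:spec}
Let $s_j$ be the norm of the degree-$j$ component of $\sigma(w\cdot x)$, and let $T_j=\sum_{i>j}s_i^2$. Uniformly in $j\ge\ell$, we have $T_j=(1+o(1))\rho(0)/(3\pi k_j^3)$ and $s_j^2/h_j\lesssim T_j/D_j$.
\end{lemma}
\begin{proof}
The coefficients are classical (see \cite{Bach}). For $j\ge2$, the Gegenbauer equation gives $\int_0^1tP_j\rho\,dt=-\rho(0)P_j(0)/((j-1)(j+d-1))$. This vanishes for odd $j$, and for even $j$ it yields
\[
s_j^2=\frac{\rho(0)(2j+d-2)}{2\pi(j-1)^2(j+d-1)^2}\cdot\frac{\Gamma(\frac{j+1}2)\Gamma(\frac{j+d-2}2)}{\Gamma(\frac{j+2}2)\Gamma(\frac{j+d-1}2)}=(1+O(1/j))\frac{2\rho(0)}{\pi k_j^4}\cdot\frac{dk_j}{dj}.
\]
Sum over even indices, and note that $s_j^2\lesssim T_j/j$.
\end{proof}

\begin{lemma}\label{lem:decay}
For a unit vector $w$ let $\pi(\delta)=\Pr_{w'}[\sup_{j\ge\ell}|P_j(w\cdot w')|\ge\delta]$. Then
\[
\pi(q^{-20})\le e^{-(1-o(1))\Lambda}/m,\qquad\text{and}\qquad\pi(\delta)\le2e^{-d\delta^{1/20}/4}\ \text{ for }d^{-5}\le\delta\le\tfrac12 .
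\]
\end{lemma}
\begin{proof}
The function $y(\vartheta)=P_j(\cos\vartheta)$ solves $y''+cy'+\lambda y=0$, with $c=(d-2)\cot\vartheta$ and $\lambda=j(j+d-2)$. Hence $z=-y'/y$ solves $z'=z^2-cz+\lambda$ with $z(0)=0$. Up to $\vartheta_j=\sqrt d\log q/k_j$ we have $c^2\ge4\lambda$, and comparison gives $\lambda\vartheta/(d-1)\le z\le2\lambda/c\le\sqrt\lambda$. Thus $y^2+y'^2/\lambda\le2e^{-(\log q)^2/2}$ at $\vartheta_j$. This quantity is nonincreasing on $[0,\pi/2]$. So $|P_j|\ge q^{-20}$ only within angle $(\log q)/\kappa$ of $\pm w$. That set has measure at most $((\log q)/\kappa)^{d-1}$, and (\ref{eq:count}) gives the first claim.

Laplace's formula states that $P_j(t)=\E(t+i\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform point on $\Sp^{d-2}$. For $j\ge\ell$ it gives $|P_j(t)|\le(t^2+d^{-1/2})^{\ell/2}+2e^{-\sqrt d/3}$. Hence $|P_j(t)|\ge\delta$ forces $t^2\ge\delta^{1/20}/2$. Now use $\Pr[|w\cdot w'|\ge t]\le2e^{-dt^2/2}$.
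\end{proof}

\begin{lemma}\label{lem:wave}
Let $d'\in\{d-1,d\}$, $\sqrt\ell\le j\le\ell$ and $0\le\lambda\le\lambda_0:=(1-\eta^2)kj/\ell$. On $\Sp^{d'-1}$, the part of $e^{i\lambda w\cdot x}$ of degree above $j$ has $L^2$ norm at most $(\lambda/k)^2e^{-\ell^{1/3}}$. If $\ell>d^{10}$, its supremum is at most $(\lambda/k)^2m^{-3}$.
\end{lemma}
\begin{proof}
The norm of the degree-$i$ component is proportional to $\sqrt{h_i}\,|J_{i+d'/2-1}(\lambda)|$, with $h_i$ taken in dimension $d'$. The continued fraction for Bessel functions gives $0\le J_{z}(\lambda)/J_{z-1}(\lambda)\le\lambda/(z+\sqrt{z^2-\lambda^2})$ for $\lambda\le z$. Hence consecutive norms have ratio at most $\lambda/\sqrt{i(i+d')}$ whenever this is at most $1$. Since $kj/\ell\le k_j$, the ratio is at most $(1-\eta^2/3)\lambda/\lambda_0$ for all $i\ge(1-\eta^2/2)j$. Summing a geometric series proves the first claim.

The supremum of each component is $\sqrt{h_i}$ times its norm, and $h_j\le2m$. If $\ell>d^{10}$, then $h_{i+1}/h_i=1+o(1)$ for $i\ge j$ and $\log m=o(\ell^{1/3})$. The second claim follows.
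\end{proof}

\section{A network of nearly minimal cost}\label{app:upper}

\begin{proposition}\label{prop:upper}
$\E R^*\le(1+o(1))B$.
\end{proposition}

We prove the bound $(1+C\eta+o(1))B$. In this appendix $\lesssim$ may depend on $\eta$.

Take $f_1$ as in the definition of $\alpha(f^*)$, with $\|f^*-f_1\|_2\to0$, and put $W=1+|f^*-f_1|/(2p)$. Then $1\le W\le C$ and $\|W\|_2\to1$. Suppose that a density $\mu$ on $\Sp^{d-1}$ satisfies
\begin{equation}\label{eq:fit}
\int\sigma(w\cdot x_i)\mu(w)\,dw=z_i:=W(x_i)\xi_i\qquad\forall i .
\end{equation}
Since $y_i\xi_i\ge2p$, adding $(1-2p)f_1$ gives a feasible network of cost $\|\mu\|_1+o(B)$. We construct such a $\mu$.

\paragraph{Step 1: a linear solution.}
Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $0$ on $[0,1+\eta]$ and to $1$ on $[1+2\eta,\infty)$. Define $\varphi$ by $\varphi(w\cdot x)=\chi(\sqrt{-\Delta}/k)\,\sigma(w\cdot x)$, where $\Delta$ is the spherical Laplacian. The multipliers $\chi_j$ vanish for $j<(1+\eta)\ell$ and equal $1$ for $j\ge2\ell$. Let
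\[
K_{ii'}=\int\sigma(w\cdot x_i)\varphi(w\cdot x_{i'})\,dw=\sum_j\chi_js_j^2P_j(x_i\cdot x_{i'}),\qquad T=K_{ii}\ge(1-C\eta)s^2 .
\]
By Lemma~\ref{lem:spec} and (\ref{eq:count}), $\E\|K/T-I\|_F^2\le\negl m$. For $J=2^i\ell$ with $i\ge1$, the matrix $K$ dominates its part of degree above $J$. The same Frobenius bound for that part shows that $K$ has, in expectation, $O(m^2/D_J)\le(\negl)^im$ eigenvalues below $T_J/2$. Also $T_J\gtrsim8^{-i}T$. Therefore $K$ is almost surely invertible, and the eigenvalues $\lambda$ of $K/T$ satisfy $\E\sum(\lambda-1)^2/\lambda\le\negl m$.

The density $\mu^*(w)=\sum_i(K^{-1}z)_i\varphi(w\cdot x_i)$ satisfies (\ref{eq:fit}). Let $\mu_0(w)=T^{-1}\sum_iz_i\varphi(w\cdot x_i)$. The Gram matrix of the functions $\varphi(w\cdot x_i)$ is dominated by $K$. Averaging over the labels first, we get
\[
\E\|\mu^*-\mu_0\|_2^2\lesssim T^{-1}\,\E\sum(\lambda-1)^2/\lambda=o(B^2).
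\]

\paragraph{Step 2: truncation.}
Let $\hat\varphi=\varphi/\|\varphi\|_2$ and $\tilde\varphi=\hat\varphi\,\one\{|\hat\varphi|\le d^{-12}\sqrt m\}$. We claim that $\|\hat\varphi-\tilde\varphi\|_2=\negl$. Note that $\|\varphi\|_2\gtrsim s$.

If $\ell\le d^{1/4}$, then $3^\ell=m^{o(1)}$. The function $\sigma-\varphi$ is a polynomial of degree at most $2\ell$, and polynomials of degree $j$ satisfy $\|\cdot\|_4\le3^{j/2}\|\cdot\|_2$ \cite{Beckner}. So $\|\hat\varphi\|_4=m^{o(1)}$, which suffices.

If $\ell>d^{1/4}$, write $(1-\chi)(\sqrt{-\Delta}/k)$ as an integral of the wave operators $\cos(\tau\sqrt{-\Delta}/k)$ against a Schwartz function of $\tau$. This multiplier fixes linear functions, and $\sigma(w\cdot x)$ is linear on each hemisphere. By finite propagation speed, only times $|\tau|>\kappa$ contribute to $\varphi$ on $\{|w\cdot x|>d^{-1/2}\}$. So the norm of $\hat\varphi$ on this set is smaller than every power of $1/\kappa\le d^{-1/8}$. On $|t|\le d^{-1/2}$, the one-dimensional Sobolev inequality gives $|\varphi(t)|\lesssim\|\varphi\|_2+\|\nabla\varphi\|_2\lesssim1$, so nothing is truncated there. This proves the claim.

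For each $w$, define
\[
n_w=\|W\tilde\varphi(w\cdot\,)\|_2\asymp1,\qquad u_w(x)=\frac{W(x)\tilde\varphi(w\cdot x)}{n_w},\qquad Y_i=\frac{\xi_iu_w(x_i)}{\sqrt{\nu m}} .
\]
The $Y_i$ are i.i.d., centered, of variance $1/m$ and of size $O(d^{-12})$. Replacing $\hat\varphi$ by $\tilde\varphi$ in $\mu_0$ gives $\mu_1(w)=A_0n_w\sum_iY_i$, where $A_0=\sqrt{\nu m}\,\|\varphi\|_2/T\le\sqrt{\nu m/T}$. We have $\E\|\mu^*-\mu_1\|_2=o(B)$ and $\int n_w\,dw\le1+o(1)$.

\paragraph{Step 3: concentrating the weights.}
We use a mixture of Riesz products. Let $e_j$ be the elementary symmetric polynomials, and let $\mathrm{He}_j(x)=\E(x+iG)^j$ with $G\sim\mathcal N(0,1)$. Put
\[
v=1-\eta,\qquad c_j=v^{j/2}\mathrm{He}_j(\sqrt{2\Lambda}),\qquad Q(w)=\sum_{j\le d^2,\ j\text{ odd}}c_je_j(Y).
\]
Then $A_0/c_1\le(1+C\eta)B$. By Mehler's formula, for $0\le v\delta<1$,
\begin{equation}\label{eq:mehler}
\sum_j\frac{c_j^2\delta^j}{j!}=(1-v^2\delta^2)^{-1/2}\exp\Big(\frac{2\Lambda v\delta}{1+v\delta}\Big).
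\end{equation}

We claim that $\E|Q(w)|\le1+o(1)$ uniformly in $w$. Let $Q^\pm=\sum_j c_je_j(\pm Y)$. The variables $e_j(Y)$ are orthogonal with second moments at most $1/j!$. So (\ref{eq:mehler}) with $\delta=1+\eta/2$ shows that $Q-(Q^+-Q^-)/2\to0$ in $L^2$. With $Y_i'=Y_i/(1+c_1Y_i)$,
\[
Q^+=\E_G\prod_i\big(1+(c_1+i\sqrt v\,G)Y_i\big)=\prod_i(1+c_1Y_i)\cdot\sum_jv^{j/2}\mathrm{He}_j(0)\,e_j(Y').
\]
The first factor is a probability density. Under the tilted law, the $Y_i'$ are i.i.d., centered, of size $o(1)$ and of variance $(1+o(1))/m$. By the central limit theorem and Newton's identities, the $e_j(Y')$ converge jointly in law to $\mathrm{He}_j(G)/j!$. The tails of the series are uniformly small in $L^2$, because $\mathrm{He}_j(0)^2\le j!$. The limiting series is the density of $\mathcal N(0,1-v)$ relative to $\mathcal N(0,1)$, which is positive with mean $1$. Thus $\E|Q^+|\to1$, and likewise $\E|Q^-|\to1$. This proves the claim.

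\paragraph{Step 4: the nonlinear terms are weakly correlated.}
Given the inputs, $Q-c_1e_1(Y)$ has covariance
\[
\mathcal C(w,w')=\sum_{3\le j\le d^2,\ j\text{ odd}}c_j^2e_j(Z),\qquad Z_i=u_w(x_i)u_{w'}(x_i)/m .
\]
We claim that for every $w$,
\begin{equation}\label{eq:cov}
\E\int|\mathcal C(w,w')|\,dw'\lesssim d^{-3}/m .
\end{equation}
Let $r=\langle u_w,u_{w'}\rangle$ and $b=m\E Z_i^2$. Then $b\lesssim d^{-24}$ and $\int b\,dw'\lesssim1/m$. Counting pairs of index sets by the size of their intersection gives
\[
\E e_j(Z)^2\le\sum_{i\le j}\frac{b^ir^{2(j-i)}}{i!\,((j-i)!)^2}\le\frac{(r^2+jb)^j}{(j!)^2}.
\]
So $\E|\mathcal C|\le\sum_{j\ge3}c_j^2(|r|+d\sqrt b)^j/j!$. Write $r=\langle f,\tilde\varphi(w'\cdot\,)\rangle/n_{w'}$, where $f=Wu_w$ has norm $O(1)$.

Suppose first that $|r|\le d^{-2}$. Comparison with (\ref{eq:mehler}) at $\delta=2d^{-2}$ gives $\E|\mathcal C|\lesssim d^6(|r|+d\sqrt b)^3\lesssim d^6r^2+d^{-3}b$. The integral operator with kernel $\tilde\varphi(w'\cdot x)$ has norm at most
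\[
\max_j\frac{\chi_js_j}{\sqrt{h_j}\,\|\varphi\|_2}+\|\hat\varphi-\tilde\varphi\|_1\le\frac{\negl}{\sqrt m}.
\]
Thus $\int r^2dw'\le\negl/m$, and this range contributes $O(d^{-3}/m)$.

For $\delta\ge d^{-2}$ we use the Hal\'asz--Montgomery argument. If $|r|\ge\delta$, then $|\langle f,\hat\varphi(w'\cdot\,)\rangle|\ge\delta/3$. Among such $w'$, take a maximal set for which the functions $\hat\varphi(w'\cdot\,)$ have pairwise inner products at most $c\delta^2$ in absolute value. The Gram matrix of $J$ of them has norm at most $1+c\delta^2J$, so $J\lesssim\delta^{-2}$ if $c$ is small. The inner products are convex combinations of values of $P_j$ with $j\ge\ell$. By maximality, $\Pr_{w'}[|r|\ge\delta]\lesssim\delta^{-2}\pi(c\delta^2)$.

By Lemma~\ref{lem:decay}, the range $|r|>\max\{d^{-2},q^{-8}\}$ has measure at most $e^{-(1-o(1))\Lambda}/m$, while (\ref{eq:mehler}) always gives $\E|\mathcal C|\lesssim e^{(1-\eta/3)\Lambda}$. The remaining range $d^{-2}<|r|\le q^{-8}$ is nonempty only if $\ell<d^{1/4}$, and then $\log m\le d^{1/3}$. There a dyadic piece $\delta\le|r|\le2\delta$ contributes $\lesssim\delta^{-2}\exp(6\Lambda\delta-cd\delta^{1/10})\le e^{-d^{3/4}}$. This proves (\ref{eq:cov}).

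\paragraph{Step 5: exact interpolation.}
Call $w$ good if $\int|\mathcal C(w,w')|dw'\le1/(dm)$. This depends only on the inputs, and fails with probability $O(d^{-2})$. Put
\[
\mu_2(w)=\one\{w\text{ good}\}\cdot\frac{A_0n_w}{c_1}\big(Q(w)-c_1e_1(Y)\big).
\]
By Schur's test, the covariance operator of $\mu_2$ given the inputs has norm $O(B^2/(dm))$. Let $\Pi$ be the orthogonal projection onto the span of the $m$ functions $w\mapsto\sigma(w\cdot x_i)$. Then $\E\|\Pi\mu_2\|_2^2\lesssim B^2/d$.

The density $\mu=\mu^*+\mu_2-\Pi\mu_2$ satisfies (\ref{eq:fit}), and $\E\|\mu-\mu_1-\mu_2\|_1=o(B)$. For good $w$ we have $\mu_1+\mu_2=A_0n_wQ/c_1$. By Cauchy--Schwarz, the other $w$ contribute $O(A_0/d)=o(B)$ to $\E\|\mu_1+\mu_2\|_1$. Step 3 now gives $\E\|\mu\|_1\le(1+C\eta+o(1))B$. \qed

\section{The structure of near-optimal networks}\label{app:structure}

From now on, constants do not depend on $\eta$.

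\subsection{A normal form}

Let $g(t)=-\frac1\pi\int_1^\infty\lambda^{-2}\cos(\lambda t)\,d\lambda$. Then $\int g^2=\frac1{3\pi}$ and $g(t)^2+g'(t)^2\lesssim1/(1+t^2)$. For every cutoff $k'>0$,
\begin{equation}\label{eq:split}
\sigma(t)=\frac{g(k't)}{k'}+\frac t2+\frac1{\pi k'}+\frac1\pi\int_0^{k'}\frac{1-\cos\lambda t}{\lambda^2}\,d\lambda .
\end{equation}
We call the last three terms the low-pass part.

Fix a net of mesh $r=1/\log q$ in $\Sp^{d-1}\times[-1,1]$ for the metric $\kappa\|w-w'\|+k|b-b'|$. In the bias-less case use only $b=0$. An \emph{atom} $a$ consists of a net point $(w,b)$, a sign and a type. The type is \emph{ordinary}, with cutoff $k_a=(1-2\eta^2)k$, or \emph{crowded}, with cutoff $k_a=(1+\eta/2)k$. Put
\[
\psi_a(x)=\pm\frac{g(k_a(w\cdot x-b))}{k_a},\qquad G_a(x)=\frac1{1+k^2(w\cdot x-b)^2}.
\]
By (\ref{eq:count}), the set $\cA$ of atoms satisfies
\[
\Lambda':=\log(d^2|\cA|/m)\le(1+o(1))\Lambda .
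\]
The size of the nets is the only place where we use $m\le e^{d^2}$. The pair $(w\cdot x,w'\cdot x)$ has density $O(d/\sin\angle(w,w'))$. Therefore
\begin{equation}\label{eq:moments}
\|\psi_a\|_2^2\le s^2(k/k_a)^3,\qquad\int G_a\lesssim\frac1\kappa,\qquad\int G_aG_{a'}\lesssim\frac1{\kappa^2}\min\Big\{\kappa,\frac1{\sin\angle(w,w')}\Big\}.
\end{equation}
By Hoeffding's inequality, with probability $1-o(1)$ all the corresponding sample means obey these bounds up to a factor $1+o(1)$. We call the inputs \emph{regular} if this event and the event in the next proof both hold.

\begin{lemma}\label{lem:normal}
There is a deterministic family $\cV$ of $e^{o(m)}$ function spaces, each of dimension $O(m/d)$, with the following property. For regular inputs, every network $N$ of cost $R\le2B$ can be written as $N=v+F+e$, where $v\in V\in\cV$, $F=\sum_a\mu_a\psi_a$, and:
\begin{enumerate}
\item $e^2$ has mean $o(1)$, both on the sphere and on the sample.
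\item $0\le\mu_a\le Bd^2/m$ and $\sum_a\mu_a\le R$.
\item Let $\Gamma(x)=\frac\kappa B\sum_a\mu_aG_a(x)w_aw_a^\top$, and let $\mu_{\mathrm{cr}}$ be the total weight of the crowded atoms. Both on the sphere and on the sample, $\tr\Gamma$ has mean $O(1)$ and the operator norm $\|\Gamma\|$ has mean $O(\sqrt\eta+\mu_{\mathrm{cr}}/B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to an affine function, $N$ is a combination of neurons $\pm\sigma(w\cdot x-b)$ with $\|w\|=1$ and $|b|\le1$, of total weight at most $R$. Round them to the net. At most $2m/d^2$ signed net points receive weight above $Bd^2/m$. Put these neurons in $V$, and let $\mu$ be the remaining weights.

\emph{Crowded atoms.} Consider the caps $\{w:\sin\angle(w,w_0)\le\varrho\}$, where $w_0$ is a net direction and $\varrho$ is either $1-\eta$ or a power of two in $[1/\kappa,1/2]$. Start with all atoms ordinary. While some cap contains ordinary atoms of total weight above $\eta\varrho^2B$, select it and declare those atoms crowded. At most $2/(\eta\varrho^2)$ caps of radius $\varrho$ are selected, so there are $e^{o(m)}$ possible lists of caps.

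At the end, a dyadic decomposition in the angle shows that for every net direction $w$,
\[
\sum_{a'\text{ ordinary}}\mu_{a'}(w\cdot w')^2\min\{\kappa,1/\sin\angle(w,w')\}\lesssim\eta B .
\]
By (\ref{eq:moments}), the ordinary part of $\Gamma$ has mean squared Frobenius norm $O(\eta)$. Bounding the crowded part by its trace gives item 3.

\emph{Low-pass parts.} For the ordinary cutoff, project the low-pass part onto the polynomials of degree at most $\lceil(1-\eta^2)\ell\rceil$, and put these polynomials in $V$.

For a selected cap, write $x=w_0\sin\vartheta+u\cos\vartheta$ with $u\in\Sp^{d-2}$. The low-pass parts of its atoms have frequency at most $\varrho(1+\eta/2)k$ in $u$. For each $\vartheta$, project them onto the polynomials in $u$ of degree at most
\[
j_\varrho=\big\lceil\ell\max\{(1+2\eta/3)\varrho,\ \ell^{-1/2}\}\big\rceil .
\]
The $i$-th Fourier coefficient of $e^{i\lambda w\cdot x}$ in $\vartheta$ is at most $(\lambda/2)^{|i|}/|i|!$ in modulus. So the projection is uniformly within $m^{-3}$ of a trigonometric polynomial in $\vartheta$ of degree $C(\ell+d)$. Put the corresponding product space in $V$. Its dimension is $O(d\ell D_{j_\varrho}/j_\varrho)$. We have $\varrho^{-2}\lesssim(\ell/j_\varrho)^4$, the ratio $D_j/j^6$ increases for $j\ge\sqrt\ell$, and $\sum_\varrho j_\varrho\lesssim\ell$. So the selected caps together contribute dimension $O(dD_{\lceil(1-\eta/4)\ell\rceil}/\eta)=\negl m$.

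In both cases, by (\ref{eq:split}) and Lemma~\ref{lem:wave}, the projection leaves a \emph{remainder} of norm at most $e^{-\ell^{1/3}}/k$. If $\ell>d^{10}$, the remainders are uniformly at most $m^{-3}$. In that case we move them to $e$ and treat them as zero below.

\emph{Remainders and rounding errors.} Take nets of mesh $r4^{-j}$ for $j\le\lceil\log_2m\rceil$, and do the rounding above one level at a time. The $j$-th net has at most $me^{C(j+1)\Lambda}$ points, and rounding to the finest net changes $N$ uniformly by $o(1)$. Modulo $V$, the difference between the neurons at a level-$j$ point and at its parent is a \emph{link}: a difference of two ordinary functions $\psi$, plus a difference of two remainders.

Differentiating in $(w,b)$ shows that at parameter distance $\epsilon$, the first difference has norm $O(s\epsilon)$. The second has norm $O(\min\{\epsilon,e^{-\ell^{1/3}}\}/k)$, which is $O(s\sqrt\epsilon)$. So level-$j$ links have norm $O(s\sqrt r\,2^{-j})$. The remainders themselves obey this bound with $j=0$, and we treat them as level $0$.

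The supremum of each of these functions is at most $(\ell+d)^{-\omega(1)}\sqrt m$ times this norm bound. For $\ell>d^{10}$ this is immediate. For $\ell\le d^{10}$ it holds because polynomials on a sphere satisfy $\|\cdot\|_\infty\le\sqrt{\dim}\,\|\cdot\|_2$, and we project onto dimension $\negl m$. There are $e^{O((\ell+d)^2)}$ such functions. By Bernstein's inequality, with probability $1-o(1)$ they all obey the same norm bounds on the sample. This is the second event in the definition of regularity.

Now apply Maurey's sampling method. Replace the level-$j$ combination by an average of $K_j=\lceil\sqrt r\,2^{-j}m/\Lambda\rceil$ of its terms. For some choice of terms the error is $O(r^{1/4}2^{-j/2})$ in both norms, which gives item 1. Put the chosen terms in $V$. There are $O(m/d)$ of them. Given the list of caps, the logarithm of the number of choices is $O(\sum_jK_j(j+1)\Lambda)=o(m)$.
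\end{proof}

Let $\cE$ be the event that the inputs are regular and $R(\bt)\le2B$. On $\cE$, let $N=N_{\bt}$ and fix its decomposition as a function of $S$. Off $\cE$, set $N$, $v$, $\mu$ and $e$ to zero. Write $N_1=v+F$.

The bounds on $g$ and $g'$ show that if $x'$ and $x''$ are within distance $L/k$ of $x$, with $L\ge1$, then
\begin{equation}\label{eq:local}
\sum_a\mu_a\psi_a(x')^2\lesssim L^2s^2B\tr\Gamma(x),\qquad\sum_a\mu_a(\psi_a(x')-\psi_a(x''))^2\lesssim L^4s^2B\|\Gamma(x)\| .
\end{equation}

\paragraph{Sketches.} A \emph{sketch at level $t$} is $\hat F=(ts^2B)^{-1}\sum_an_a\psi_a$, where the $n_a$ are independent Poisson variables with means $ts^2B\mu_a$. It has mean $F$. Dividing (\ref{eq:local}) by $ts^2B$ bounds the variances of its values and of its increments. For any function $M'$ on $\cA$, the KL divergence of the counts from those obtained with the weights $Be^{M'(a)}/|\cA|$ in place of $\mu_a$ is at most
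\begin{equation}\label{eq:kl}
ts^2B\Big(\sum_a\mu_a(\Lambda'-M'(a))+\frac B{|\cA|}\sum_ae^{M'(a)}\Big).
\end{equation}
Since $s^2B^2\Lambda=\nu m/2$, the choice $M'=0$ gives $I(\hat F;S)\lesssim tm$.

\subsection{Consequences of near-optimality}\label{app:dual}

As in \cite{SZ}, draw independent pairs $\cX=(x_i^+,x_i^-)_{i\le m}$ and uniform signs $\epsilon_i$. The training input is $x_i=x_i^{\epsilon_i}$, and the other point $\tilde x_i$ is a ghost input. Let $Z_0$ be any discrete random variable with entropy at most $(\zeta+o(1))m$, where $\zeta\in[0,1]$ is fixed.

\begin{lemma}\label{lem:compress}
There is a variable $Z$ that determines $Z_0$, with $I(Z;\epsilon,y\mid\cX)\le(\zeta+o(1))m$, and a function $v'$ determined by $(\cX,Z)$, such that $N'=v'+F+e$ satisfies $|\clip_3N'-\clip_3N|\le1/d$ on $\cX$.
\end{lemma}
\begin{proof}
Let $\hat F$ be a sketch at level $1/d$. At each point of $\cX$ where $N\ge-3$, require of $v'\in V$ that
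\[
v'+\hat F\ge d^{-1}\big\lfloor d\,(\min\{N,3\}-F-e+\hat F)\big\rfloor .
\]
Impose the symmetric upper bound wherever $N\le3$. Any solution has the required property, and $v$ is a solution. A minimal face of this polyhedron is an affine space defined by at most $\dim V$ tight constraints, each specified by a point and an integer. These constraints determine a solution $v'$.

Let $Z$ consist of $Z_0$, $V$, $\hat F$ and this list of constraints. The $O(m/d)$ integers have expected total size $O(d^{3/2}m)$, so the list has entropy $O(m\log d/d)=o(m)$.
\end{proof}

We use the innovations of the labels as dual variables. Let $\bar y_i=\E[y_i\mid\cX,\epsilon,Z,y_1,\dots,y_{i-1}]$ and
\[
\lambda_i=(y_i-\bar y_i)\min\Big\{1,\sqrt{\nu/(1-\bar y_i^2)}\Big\},
\]
with $\lambda_i=0$ if the inputs are irregular. Given $(\cX,\epsilon,Z)$, these are martingale differences with conditional variance at most $\nu$, and $y_i\lambda_i\ge0$. By the chain rule and Pinsker's inequality,
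\begin{equation}\label{eq:pinsker}
\E\sum_i\big(|\bar y_i-f_0(x_i)|+|\lambda_i-\xi_i|\big)\lesssim(\sqrt\zeta+o(1))m .
\end{equation}
Put $\beta=2\Lambda B/(\nu m)$, so that $\beta^2\nu ms^2/2=\Lambda$, and define
\[
M(a)=\beta\sum_i\lambda_i\psi_a(x_i)-(1+7\eta^2)\Lambda .
\]
Each increment is $o(1)$. So by (\ref{eq:moments}), the conditional exponential moment of the sum is at most $\exp((1+o(1))(k/k_a)^3\Lambda)$. Hence $\E[e^{M(a)}\mid\cX,\epsilon,Z]$ is at most $1$ for every atom, and at most $e^{-\eta\Lambda}$ for crowded atoms.

If a random function $M'$ satisfies $\E e^{M'(a)}\le1$ for all $a$, then the inequality $\mu_a(M'(a)-\Lambda')\le Be^{M'(a)}/|\cA|$ gives
\begin{equation}\label{eq:gibbs}
\E\sum_a\mu_a(M'(a)-\Lambda)\le o(\Lambda B).
\end{equation}
Near-optimality makes this almost an equality for $M'=M$. Let
\[
\Omega=\E\Big[\one_{\cE}\frac1m\sum_i\big(\min\{y_iN(x_i),3\}-1\big)\Big]\ge0 .
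\]

\begin{lemma}\label{lem:tight}
We have
\[
\E\sum_a\mu_a(\Lambda-M(a))\lesssim(\eta^2+\sqrt\zeta)\Lambda B,\qquad \Pr[\cE^c]+\Omega\lesssim\eta^2,\qquad\E\mu_{\mathrm{cr}}\lesssim\eta B .
\]
In particular, $\|\Gamma\|$ has expected mean $O(\sqrt\eta)$ on the sphere and on the sample.
\end{lemma}
\begin{proof}
Given $(\cX,\epsilon,Z)$, the sum $\sum_i\lambda_iv'(x_i)$ has mean zero. On $\cE$ we have $\lambda_iN'(x_i)\ge|\lambda_i|(\min\{y_iN(x_i),3\}-1/d)$, and off $\cE$ we have $|N'(x_i)|\le1/d$. Using (\ref{eq:pinsker}), $|\xi_i|\ge2p$ and $\frac1m\sum_i|\xi_i|\to\nu$, we get
\begin{equation}\label{eq:energy}
\beta\,\E\sum_i\lambda_iF(x_i)\ge2\Lambda B\big(\Pr[\cE]+c\,\Omega-C\sqrt\zeta-o(1)\big).
\end{equation}
Proposition~\ref{prop:upper} gives $\E\sum_a\mu_a\le(1-2\Pr[\cE^c]+o(1))B$. Therefore
\[
\E\sum_a\mu_a(M(a)-\Lambda)\ge2\Lambda B\big(\Pr[\cE^c]+c\,\Omega-C\eta^2-C\sqrt\zeta\big).
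\]
This proves the first claim. For the others, take $\zeta=0$ and apply (\ref{eq:gibbs}) to $M+\eta\Lambda\one\{a\text{ crowded}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Take $\bt$ optimal and $\zeta=0$. By (\ref{eq:gibbs}), (\ref{eq:energy}) and Lemma~\ref{lem:tight}, $\E R^*\ge\E\sum_a\mu_a\ge(1-C\eta^2)B$. Since $\eta$ is arbitrary, this matches Proposition~\ref{prop:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a small $\gamma>0$, and fix $L\ge1$ with $e^{-L^2/10}\le\gamma$. We take $\eta$ sufficiently small in terms of $\gamma$ and $L$. Constants depend on none of the three.

\subsection{Validation by displacement}

\begin{lemma}\label{lem:valid}
Let $\mathsf P,\mathsf Q$ be two laws for variables that include a set $J\subset[m]$ and bits $\iota_i$. Suppose that under $\mathsf Q$, given some information that determines $J$, the bits with $i\in J$ are independent and each equals $1$ with probability at most $\frac12$. Then
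\[
\E_{\mathsf P}|J|\lesssim\E_{\mathsf P}|\{i\in J:\iota_i=0\}|+\KL(\mathsf P\|\mathsf Q).
\]
\end{lemma}
\begin{proof}
We have $\E_{\mathsf Q}\prod_{i\in J}(\frac12+\iota_i)\le1$. Apply the Donsker--Varadhan inequality $\E_{\mathsf P}X\le\KL(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^X$ to the logarithm of the product.
\end{proof}

A \emph{displacement} is a bimeasurable bijection $\Phi$ of the sphere that moves each point by at most $L/k$, and pushes the uniform measure forward to a density bounded by $3$.

\begin{proposition}\label{prop:inv}
Let $\Phi$ be a random displacement with countably many values, depending on $S$ and on independent randomness, with $I(\Phi;S)\lesssim\gamma m$. Then
\[
\E\Pr_x\big[|N_1(\Phi x)-N_1(x)|>5\gamma\big]\lesssim\gamma .
\]
\end{proposition}

\begin{proof}
Use the multipliers of Appendix~\ref{app:dual} with $\zeta=0$. Draw independent bits with $\Pr[\iota_i=1]=\frac14$, and let $x_i'=\Phi^{\iota_i}x_i$. The \emph{view} is $(x_i',y_i,f^*(x_i))_{i\le m}$. It determines $\xi$.

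\emph{Step 1: estimating $M$ from the view.} Round each $\lambda_i-\xi_i$ to an adjacent multiple of $\eta$, independently and without bias, and call the result $\tilde\lambda_i-\xi_i$. By (\ref{eq:pinsker}), the vector $\tilde\lambda-\xi$ has entropy $o(m)$. Define
\[
\psi_a^\sharp=\frac43\sum_{j\ge0}\Big(-\frac13\Big)^j\psi_a\circ\Phi^j,\qquad\text{so that}\qquad\tfrac34\psi_a^\sharp+\tfrac14\psi_a^\sharp\circ\Phi=\psi_a .
\]
Condition on everything except the bits and the rounding. The variables $\tilde\lambda_i\psi_a^\sharp(x_i')$ are then independent with means $\lambda_i\psi_a(x_i)$. By Cauchy--Schwarz, whichever value $\iota_i$ takes, the squared range of the $i$-th variable is at most
\[
U_i(a)=C\sum_{j\ge-1}2^{-j}\Big(\eta^2\psi_a(\Phi^jx_i')^2+\big(\psi_a(\Phi^{j+1}x_i')-\psi_a(\Phi^jx_i')\big)^2\Big).
\]
Put
\[
M^\sharp(a)=\beta\sum_i\tilde\lambda_i\psi_a^\sharp(x_i')-(1+7\eta^2)\Lambda-\beta^2\sum_iU_i(a).
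\]
This is determined by $\Phi$, the view and $\tilde\lambda-\xi$. Hoeffding's lemma gives $\E e^{M^\sharp(a)}\le\E e^{M(a)}\le1$. By (\ref{eq:local}),
\[
\sum_a\mu_aU_i(a)\lesssim L^4s^2B\big(\eta^2\tr\Gamma(x_i)+\|\Gamma(x_i)\|\big).
\]
Together with Lemma~\ref{lem:tight}, this gives
\begin{equation}\label{eq:sharp}
\E\sum_a\mu_a(\Lambda'-M^\sharp(a))\lesssim L^4\sqrt\eta\,\Lambda B .
\end{equation}

\emph{Step 2: the moved points keep their values.} Let $\hat F$ be a fresh sketch at level $\eta^{-1/4}$, and let
\[
J=\big\{i:\ f^*(x_i')=f^*(x_i),\ \ |(v+\hat F)(x_i')-y_i|>\gamma\big\}.
\]
Given the view, $V$ and $\hat F$, Sauer's lemma leaves only $e^{o(m)}$ possibilities for $J$ as $v$ ranges over $V$.

Let $\mathsf P$ be the law of $(\Phi,S,\iota,\tilde\lambda-\xi,V,\hat F,J)$. Under $\mathsf Q$, draw the first five variables independently from their marginals. Then draw $\hat F$ with the weights $Be^{M^\sharp(a)}/|\cA|$, and draw $J$ uniformly from its possibilities. By the chain rule, (\ref{eq:kl}) and (\ref{eq:sharp}),
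\[
\KL(\mathsf P\|\mathsf Q)\lesssim\big(\gamma+L^4\eta^{1/4}+o(1)\big)m\lesssim\gamma m .
\]
Under $\mathsf Q$, condition on the view and on all variables other than $S$ and $\iota$. The bits remain independent. If $f^*(x_i')=f^*(x_i)$, the odds of $\iota_i=1$ against $\iota_i=0$ are at most $(\frac14\cdot3):\frac34$. So Lemma~\ref{lem:valid} applies.

Under $\mathsf P$, each of the following sets of indices has expected size $O(\gamma m)$.
\begin{itemize}
\item Those with $|N_1(x_i)-y_i|>\gamma/2$, by Lemmas~\ref{lem:normal} and~\ref{lem:tight}.
\item Those with $|\hat F-F|>\gamma/2$ at $x_i$ or at $\Phi x_i$, by (\ref{eq:local}) and Chebyshev's inequality.
\item Those with $f^*(\Phi x_i)\ne f^*(x_i)$. For each fixed $\Phi$ this has probability $o(1)$, uniformly, because $f^*$ is $o(1)$-close in $L^2$ to an $o(k)$-Lipschitz function. By the Donsker--Varadhan inequality, the expected size is at most $I(\Phi;S)+o(m)$.
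\end{itemize}
The first two sets contain all unmoved indices of $J$, so $\E|J|\lesssim\gamma m$. An index outside the last two sets with $|N_1(\Phi x_i)-y_i|>2\gamma$ belongs to $J$ whenever $\iota_i=1$, and $\iota$ is independent of $(S,\Phi,\hat F)$. Consequently,
\begin{equation}\label{eq:sample}
\E\big|\{i:|N_1(\Phi x_i)-N_1(x_i)|>3\gamma\}\big|\lesssim\gamma m .
\end{equation}

\emph{Step 3: passing to the sphere.} Now let $\hat F$ be a fresh sketch at level $\eta^{1/4}$. This is too coarse to estimate values of $F$, but it does estimate increments. By (\ref{eq:local}) and Lemma~\ref{lem:tight}, the variance of $\hat F(\Phi x)-\hat F(x)$ has expected mean $O(L^4\eta^{1/4})$ on the sample and on the sphere. Let
\[
H=\{x:|(v+\hat F)(\Phi x)-(v+\hat F)(x)|>4\gamma\}.
\]
By (\ref{eq:sample}), $H$ contains $O(\gamma m)$ training inputs in expectation.

Given $(\cX,\Phi,V,\hat F)$, Sauer's lemma leaves $e^{o(m)}$ possibilities for $H\cap\cX$. Hence $I(H\cap\cX;\epsilon\mid\cX)\lesssim\gamma m$. Apply Lemma~\ref{lem:valid} with $J$ the set of pairs that meet $H$ and $\iota_i=\one\{x_i\notin H\}$, where $\mathsf Q$ makes $H\cap\cX$ independent of $\epsilon$ given $\cX$. It shows that $H$ also contains $O(\gamma m)$ ghost inputs in expectation. These are independent of $H$, so $H$ has expected measure $O(\gamma)$. The variance bound on the sphere finishes the proof.
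\end{proof}

\subsection{The network is close to a smooth function}

Let $f=\clip_2N_1$, $t_0=L^2/(2k^2)$ and $\phi=e^{t_0\Delta}f$. The operator $e^{t_0\Delta}$ multiplies all degrees above $\ell/2$ by at most $\gamma$. So $\|\phi-\hat\phi\|_2\lesssim\gamma$ for some $\hat\phi=\hat\phi(S)$ in a deterministic family of $e^{o(m)}$ functions bounded by $2$.

\begin{lemma}\label{lem:smooth}
$\E\|\clip_2N-\hat\phi\|_1\lesssim\gamma^{1/4}$.
\end{lemma}
\begin{proof}
Let $\hat F$ be a sketch at level $\gamma$, and put $h=\tanh(\sqrt\gamma\,(v+\hat F-\hat\phi))$. Given $V$, $\hat F$ and $\hat\phi$, this function lies in a bounded class of pseudo-dimension at most $\dim V$. Such a class has a $\gamma$-net in $L^1$ of size $(C/\gamma)^{C\dim V}$ \cite{Haussler}. So we can choose a smooth $\hat h$ with $|\hat h|\le1$, $\|h-\hat h\|_1\lesssim\gamma$ and $I(\hat h;S)\lesssim\gamma m$.

We use the heat flow map of \cite{KM}. Let $\varrho_t=1+\frac12e^{t\Delta}\hat h\in[\frac12,\frac32]$, and let $\Phi$ be the flow of $-\nabla\log\varrho_t$ up to time $t_0$. It is a diffeomorphism that pushes $\varrho_0$ forward to $\varrho_{t_0}$. Nonnegative Ricci curvature gives $\|\nabla e^{t\Delta}\hat h\|_\infty\le(2t)^{-1/2}$ \cite[Section 4.7]{BGL}, so $\Phi$ moves points by at most $\sqrt{2t_0}=L/k$. Thus $\Phi$ is a displacement, and Proposition~\ref{prop:inv} yields
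\[
\E\langle\hat h,f-\phi\rangle=2\,\E\int f\,(\varrho_0-\varrho_{t_0})=2\,\E\int(f-f\circ\Phi)\,\varrho_0\lesssim\gamma .
\]
Hence $\E\langle h,f-\phi\rangle\lesssim\gamma$.

For a lower bound, fix $S$ and $x$. The variable $\sqrt\gamma(\hat F-F)(x)$ is a centered compound Poisson variable, with variance $\varsigma(x)^2\lesssim\tr\Gamma(x)$ and jumps of size $o(1)$. By Lindeberg's replacement argument, the conditional mean of $h(x)$ is
\[
\E_G\tanh\big(\sqrt\gamma\,(N_1-\phi)(x)+\varsigma(x)G\big)+O(|\phi-\hat\phi|(x))+o(1)\,\varsigma(x)^2 .
\]
The function $z\mapsto\E\tanh(z+\varsigma G)$ is odd and increasing, with derivative at least $c/(1+\varsigma)$ on $[-4,4]$. Since $|\phi|\le2$, the value $f-\phi$ lies between $0$ and $N_1-\phi$. Therefore
\[
\E\langle h,f-\phi\rangle\ge c\sqrt\gamma\ \E\int\frac{(f-\phi)^2}{1+\varsigma}-C\gamma .
\]
As $\E\int(1+\varsigma)\lesssim1$, Cauchy--Schwarz gives $(\E\|f-\phi\|_1)^2\lesssim\sqrt\gamma$. Finally, $\|f-\clip_2N\|_2\le\|e\|_2=o(1)$.
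\end{proof}

\subsection{Identifying the smooth function}

Put $\bar N=\clip_2N$ and $u=\hat\phi-f_0$. Discard the $i$-th pair if $|N(x_i)|>2$ or $|\bar N-\hat\phi|(\tilde x_i)>\frac12$. Discard all pairs if the training or ghost inputs are irregular. By Lemmas~\ref{lem:tight} and~\ref{lem:smooth}, the expected discarded fraction is $O(\gamma^{1/4})$. We may therefore apply Appendix~\ref{app:dual} with $\zeta=\gamma^{1/5}$, where $Z_0$ consists of $\hat\phi$ and the discarded set.

For a function $f$, let $\nabla_if=(uf)(x_i^+)-(uf)(x_i^-)$ on retained pairs and $\nabla_if=0$ on discarded ones. Let
\[
\epsilon_i'=\epsilon_i-\E[\epsilon_i\mid\cX,Z,\epsilon_1,\dots,\epsilon_{i-1}] .
\]
Then $\epsilon_i'\epsilon_i\ge0$, and Pinsker's inequality gives $\E\sum_i|\epsilon_i'-\epsilon_i|\lesssim\sqrt\zeta\,m$. Define
\[
M_1(a)=-\zeta^{1/4}\beta\sum_i\epsilon_i'\nabla_i\psi_a-C\sqrt\zeta\,\Lambda .
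\]
For a large enough constant $C$, Hoeffding's lemma and (\ref{eq:moments}) give $\E e^{M_1(a)}\le1$. Since $M_1$ is determined by $(\cX,\epsilon,Z)$, we also have $\E e^{M(a)+M_1(a)}\le1$. By (\ref{eq:gibbs}) and Lemma~\ref{lem:tight}, $\E\sum_a\mu_aM_1(a)\lesssim\sqrt\zeta\,\Lambda B$. That is,
\[
-\E\sum_i\epsilon_i'\nabla_iF\lesssim\zeta^{1/4}m .
\]
We may replace $F$ by $N'-f_0$ here. The term $e$ contributes $o(m)$, and $\nabla_i(v'-f_0)$ is determined by $(\cX,Z)$, so its contribution has conditional mean zero. A retained pair then contributes
\[
|\epsilon_i'|\Big(\big(u\,(N'-f_0)\big)(\tilde x_i)-\big(u\,(N'-f_0)\big)(x_i)\Big).
\]
Wherever $|N|\le2$ we have $|N'-\bar N|\le1/d$. If $N(\tilde x_i)>2$, then $\hat\phi(\tilde x_i)\ge\frac32$, so $u(\tilde x_i)>0$, and also $N'(\tilde x_i)\ge\bar N(\tilde x_i)-1/d$. The case $N(\tilde x_i)<-2$ is symmetric. Thus replacing $N'$ by $\bar N$ increases each term by at most $O(1/d)$.

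All terms are now bounded. Replacing $|\epsilon_i'|$ by $1$ and restoring the discarded pairs changes the expected sum by $O(\sqrt\zeta\,m)$. The ghost terms have total mean $m\,\E\langle u,\bar N-f_0\rangle$. In the training terms, Lemma~\ref{lem:tight} lets us replace $(\bar N-f_0)(x_i)$ by $\xi_i$ with total error $O(\eta^2m)$. By (\ref{eq:pinsker}),
\[
\Big|\E\sum_iu(x_i)\xi_i\Big|=\Big|\E\sum_iu(x_i)(\bar y_i-f_0(x_i))\Big|\lesssim\sqrt\zeta\,m .
\]
Hence $\E\langle\hat\phi-f_0,\bar N-f_0\rangle\lesssim\zeta^{1/4}$. Using Lemma~\ref{lem:smooth} and $\Pr[\cE^c]\lesssim\eta^2$, we obtain
\[
\limsup\ \E\|\clip_2N_{\bt}-f_0\|_2^2\lesssim\gamma^{1/20}.
\]
Since $\gamma$ is arbitrary, the limit is zero. At every misclassified point $|\clip_2N_{\bt}-f_0|\ge1-2p$, so $\E\Lcl(N_{\bt})\to0$ as well. \qed

\section{Proof of Theorem~\ref{thm:cat}}\label{app:cat}

Let $X$ have rows $x_i$, and let $I_\pm$ be the two label classes, of sizes $m_\pm$. With probability tending to one, $m_-/m=p+o(1)$ and $\|XX^\top-I\|\le\vartheta:=C\sqrt{m/d}$. On this event $\|Xw\|\le(1+\vartheta)\|w\|$, and every $z\in\mathbb R^m$ equals $Xw$ for some $w$ with $\|w\|\le(1+\vartheta)\|z\|$.

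Let $R_\pm$ be the total cost of the neurons with positive and negative output weight. The two neurons with $Xw=\one_{I_\pm}$ show that $R^*\le(1+\vartheta)(\sqrt{m_+}+\sqrt{m_-})$. Summing the constraints over each class gives $R_\pm\ge\sqrt{m_\pm}/(1+\vartheta)$. Hence $R_\pm=(1+O(\vartheta))\sqrt{m_\pm}$.

By convex duality there is $\lambda\ge0$ with $\sum_i\lambda_i=R^*$ and $|\sum_i\lambda_iy_i\sigma(w\cdot x_i)|\le\|w\|$ for all $w$. Equality holds at each neuron of an optimal network, with the sign of its output weight. Let $\lambda_\pm$ be the restrictions of $\lambda$ to $I_\pm$, and let $u_\pm=\one_{I_\pm}/\sqrt{m_\pm}$. Testing with $Xw=\lambda_\pm$ gives $\|\lambda_\pm\|\le1+\vartheta$. The value of $\sum_i\lambda_i$ then forces $\|\lambda_\pm-u_\pm\|^2\lesssim\vartheta$.

Let $w$ be the unit direction of a positive neuron, and let $z=Xw$. Then $\langle\lambda_+,\sigma(z)\rangle\ge1$ and $\|z\|\le1+\vartheta$, so $\|z-u_+\|^2\lesssim\vartheta$. By optimality, $w$ lies in the span of the inputs. Therefore $\|w-X^\top u_+\|\lesssim\sqrt\vartheta$. Negative neurons are likewise close to $X^\top u_-$.

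For a test point $x$, the pair $\sqrt d\,(X^\top u_\pm)\cdot x$ converges in law to independent standard Gaussians $G_\pm$. Since $\sigma$ is Lipschitz, $\sqrt{d/m}\,N_{\bt}(x)$ converges jointly with this pair to
\[
\sqrt{1-p}\,\sigma(G_+)-\sqrt p\,\sigma(G_-).
\]
The limit is negative with probability $\frac14+\frac{\arcsin\sqrt p}{2\pi}$, which proves the first claim.

If $d/m^3\to\infty$, then $\vartheta m\to0$. The projection of $x$ onto the span of the inputs has norm $O(\sqrt{m/d})$ in probability. Hence $\sqrt d\,(w-X^\top u_+)\cdot x\to0$ in probability, uniformly over the positive neurons. Asymptotically, they are thus all inactive on $\{G_+<0\}$, and there $N_{\bt}(x)\le0$. On $\{G_+>0\}$ the limit is almost surely nonzero, and the part of this event where it is negative has probability $\frac{\arcsin\sqrt p}{2\pi}$. This proves the second claim. \qed

\end{document}
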